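\documentclass{amsart}
\usepackage{amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\vt}{\vartheta}
\newcommand{\ve}{\varepsilon}

\begin{document}

\title[Exact conditions for the convolution theorem]{Necessary and sufficient conditions for the convolution theorem of H\'ajek and Le Cam}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine all limit distributions of regular estimators when the limit experiment is a shift experiment on a separable Fr\'echet space whose parameter set is closed under addition. The noise distribution is arbitrary, and neither completeness nor domination is assumed. The limits are exactly the conditional convolutions given the $\sigma$-field of noise events which can be recovered from the observation. The usual convolution theorem for a linear functional holds if and only if the functional is independent of this $\sigma$-field. Torgersen's deficiency formula is extended to this setting, and Boll's theorem is shown to hold for every full shift experiment in infinite dimension. For analytic densities on the line with zero-free Fourier transform we characterize all parameter sets which admit a convolution theorem.
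\end{abstract}

\subjclass[2020]{Primary 62B15; secondary 62F12, 60F20.}
\maketitle

\section{Introduction}

According to H\'ajek (1970) and Inagaki (1970), the limit distribution $Q$ of a regular sequence of estimators in a locally asymptotically normal (LAN) model has a normal convolution factor. Le Cam (1972) traced this back to a theorem of Boll (1955): if a dominated shift experiment $\{P*\ve_\vt:\vt\in\R^d\}$ is more informative than $\{Q*\ve_\vt:\vt\in\R^d\}$, then $Q=\nu*P$. Here $\ve_\vt$ is the point mass at $\vt$. In infinite dimension the result remains true for Gaussian shifts, see van der Vaart (1991). Le Cam (1994) obtained a version for cylinder measures under a domination condition on the finite dimensional projections. P\"otzelberger, Schachermayer and Strasser (2000) showed by examples that there is no unrestricted extension. Janssen and Ostrovski (2013, Theorem 12) gave a sufficient condition which allows non-Gaussian noise and a sparse parameter set $\Theta$. It asks for a subset $\Theta_1\subset\Theta$ such that
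\begin{equation}\label{JO}
\Theta_1+\Theta_1\subset\Theta\quad\text{and}\quad\{P*\ve_\vt:\vt\in\Theta_1\}\text{ is boundedly complete.}
\end{equation}

Our purpose is to replace sufficient conditions by exact ones. Let $\Theta$ be closed under addition, for instance a linear space, a convex cone or a countable semigroup, and let $P$ be arbitrary. Theorems \ref{main} and \ref{asym} describe all distributions $Q$ which can occur. They show that there is just one obstruction to the convolution theorem for a linear functional $f$, namely an event about the noise which can be read off from the shifted observation and is not independent of $f$. For the estimation of the whole parameter, the convolution theorem is thus equivalent to a zero-one law. The theorems also give the deficiency between the two shift experiments. We show in addition that the first condition of (\ref{JO}) can simply be deleted, and we find the exact condition on an arbitrary set $\Theta\subset\R$ for a class of analytic densities. We do not claim a criterion for the case where both $P$ and $\Theta$ are arbitrary.

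Some comments on methods and on earlier work are in order. The classical proofs make a randomization equivariant by means of an invariant mean or a fixed point theorem. Torgersen (1972) extended Boll's criterion to a formula for the deficiency, and Luschgy (1987) studied the comparison of shift experiments on Banach spaces. If $P$ is quasi-invariant and ergodic under a group of shifts, the fixed point method already gives the convolution theorem, and we claim no novelty for that case. Our proof draws the parameter from a random walk and needs no dominating measure. The use of increasingly diffuse priors is familiar, see van den Heuvel and Klaassen (1999). The combination of martingale convergence with the Hewitt--Savage law comes from the probabilistic proof of the Choquet--Deny theorem, see Doob, Snell and Williamson (1960). Conditional convolutions are known from mixed normal limit experiments, see Jeganathan (1982). The use of analytic continuation in the parameter goes back to Bickel's proof of H\'ajek's theorem; see also Droste and Wefelmeyer (1984).

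Section \ref{s2} treats boundedly complete experiments. Section \ref{s3} contains the main theorem and its applications. Sequences of experiments are considered in Section \ref{s4}, and subsets of the real line in Section \ref{s5}.

We first state what the results mean in the classical situation. Suppose that
\[
\log\frac{dP_{n,\vt}}{dP_{n,0}}=\vt X_n-\frac{\vt^2}{2}+o_{P_{n,0}}(1),\qquad \cL(X_n|P_{n,0})\to N(0,1),
\]
for all $\vt$ in a non-empty set $\Theta\subset\R$. Possibly randomized estimators $T_n$ of the local parameter are called $\Theta$-regular with limit $Q$ if $\cL(T_n-\vt|P_{n,\vt})\to Q$ weakly for all $\vt\in\Theta$.

\begin{thm}\label{lan}
(a) If
\begin{equation}\label{dens}
\sup_{x\in\R}\#\bigl(\Theta\cap[x,x+1]\bigr)=\infty,
\end{equation}
then the limit of every $\Theta$-regular sequence has the form $\nu*N(0,1)$.

(b) If (\ref{dens}) fails, then there is a $\Theta$-regular sequence whose limit has no non-degenerate normal factor.
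\end{thm}

Thus regularity on $\{\sqrt k:k\in\N\}$ is enough, whereas regularity on a lattice never is. Janssen and Ostrovski (2013, Theorem 2) assume that the closure of $\Theta$ has an interior point. The next two examples illustrate the main theorem in infinite dimension. Their proofs are given in Example \ref{details}.

\begin{example}[L\'evy noise in continuous time]\label{levy}
We observe $L_t+\vt(t)$, $0\le t\le1$, where $(L_t)$ is any real L\'evy process. The signal $\vt$ is piecewise linear with finitely many pieces and may have jumps. This experiment is not dominated. Nevertheless, if the error distribution of an estimator of $\vt$ does not depend on $\vt$, then it has the law of $(L_t)$ as a convolution factor.
\end{example}

\begin{example}[Brownian noise with a random scale]\label{holder}
We observe $\sigma B_t+\vt(t)$, $0\le t\le1$, where $(B_t)$ is a Brownian motion and $\sigma>0$ is an independent non-degenerate random variable. The signal ranges over the H\"older functions of order $\alpha\in(0,1]$. The convolution theorem for estimators of $\vt$ holds if and only if $\alpha<1/2$.
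\end{example}

\section{Complete experiments and a first version of the convolution theorem}\label{s2}

In this section $V$ and $W$ are measurable vector spaces, $\cB(W)$ is countably generated, and $f:V\to W$ is linear and measurable. We identify a parameter with the shift it induces, so that $\emptyset\ne\Theta\subset V$. For distributions $P$ on $V$ and $Q$ on $W$ put
\[
P_\vt=P*\ve_\vt,\qquad Q_\vt=Q*\ve_{f(\vt)},\qquad P^f=\cL(f|P).
\]
The task is to estimate $f(\vt)$ in the experiment $E=(V,\cB(V),\{P_\vt:\vt\in\Theta\})$. All kernels are Markov kernels, and $K\mu=\int K(x,\cdot)\,\mu(dx)$.

\begin{defn}
A kernel $K$ from $V$ to $W$ is \emph{equivariant} (in law) with \emph{error distribution} $Q$ if $KP_\vt=Q_\vt$ for all $\vt\in\Theta$.
\end{defn}

\begin{thm}\label{complete}
(a) Let $E$ be boundedly complete and let $K$ be equivariant with error distribution $Q$. Then there is a distribution $\nu$ with $Q=\nu*P^f$ and
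\begin{equation}\label{convkernel}
K(x,\cdot)=\nu*\ve_{f(x)}\qquad P_\vt\text{-a.e. for all }\vt\in\Theta.
\end{equation}

(b) If for $W=\R$ and $f=0$ every equivariant kernel has the form (\ref{convkernel}), then $E$ is boundedly complete.
\end{thm}

\begin{proof}
(a) Suppose that two kernels have the same image at every $P_\vt$. By bounded completeness, applied to a countable algebra generating $\cB(W)$, they agree outside a set which is null for all $P_\vt$. The kernels $x\mapsto K(x,\cdot)*P^f$ and $x\mapsto Q*\ve_{f(x)}$ both map $P_\vt$ to $Q_\vt*P^f$. Hence they agree at some point $x_0$, and $\nu=K(x_0,\cdot)*\ve_{-f(x_0)}$ satisfies $Q=\nu*P^f$. Now $K$ and $x\mapsto\nu*\ve_{f(x)}$ both map $P_\vt$ to $Q_\vt$, which gives (\ref{convkernel}).

(b) Let $|u|\le1$ and $\int u\,dP_\vt=0$ for all $\vt$. The kernel $\frac{1+u}2\ve_0+\frac{1-u}2\ve_1$ is equivariant. By (\ref{convkernel}) the function $u$ is almost everywhere constant, and the constant is zero.
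\end{proof}

Formula (\ref{convkernel}) says that the difference between the estimator and $f$ is independent of the observation and has distribution $\nu$. Applied to $\Theta_1$, part (a) therefore gives both assertions of Janssen and Ostrovski (2013, Theorem 12) without the condition $\Theta_1+\Theta_1\subset\Theta$. By part (b), completeness is unavoidable if this independence is to hold for every $f$. The factorization of $Q$ requires much less, as we show next.

\section{The conditional convolution theorem for shift experiments}\label{s3}

From now on $W$ is a separable Fr\'echet space, and $V$ is a Borel linear subspace of a separable Fr\'echet space, with the relative topology. The linear map $f$ need only be Borel measurable. We write $\|Q-R\|=\sup_D|Q(D)-R(D)|$. Throughout this section we assume
\begin{equation}\label{semi}
\Theta+\Theta\subset\Theta .
\end{equation}

A \emph{prior} is a distribution on $V$ which is concentrated on a Borel subset of $\Theta$. By inner regularity this subset can be taken $\sigma$-compact. Hence the priors are closed under convolution and under countable mixtures, and so are the discrete priors.

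\begin{defn}
Let $\pi$ be a prior and let $X\sim P$ and $\eta\sim\pi$ be independent. A set $A\in\cB(V)$ is \emph{recoverable under $\pi$} if there is a set $B\in\cB(V)$ with
\begin{equation}\label{rec}
1_A(X)=1_B(X+\eta)\quad\text{a.s.}
\end{equation}
These sets $A$ form a $\sigma$-field $\cI_\pi$ which contains the Borel $P$-null sets. Put
\[
\cI=\bigcap_{\pi}\cI_\pi,\qquad \cJ=\bigcap_{\pi\text{ discrete}}\cI_\pi .
\]
\end{defn}

Clearly $\cI\subset\cJ$, with equality for countable $\Theta$. The $\sigma$-field $\cI$ governs estimators in $E$, and $\cJ$ will govern limits of estimators. For a $\sigma$-field $\cF\subset\cB(V)$ let $\cC(\cF)$ be the set of \emph{conditional convolutions}
\begin{equation}\label{cc}
R=\int N(x,\cdot)*\ve_{f(x)}\,P(dx),\qquad N\text{ a kernel from }(V,\cF)\text{ to }W.
\end{equation}
In other words, $R$ is the law of $f(X)+Z$, where the conditional law of $Z$ given $X$ depends on $X$ only through $\cF$. Finally put
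\[
\delta_\pi(Q)=\inf_K\int\|KP_\vt-Q_\vt\|\,\pi(d\vt),
\]
where $K$ ranges over all kernels from $V$ to $W$.

\begin{thm}\label{main}
Let $P$ be any distribution on $V$ and let (\ref{semi}) hold.

(a) For every distribution $Q$ on $W$,
\begin{equation}\label{formula}
\sup_\pi\delta_\pi(Q)=\inf_{R\in\cC(\cI)}\|Q-R\|,
\end{equation}
and this number is zero if and only if $Q\in\cC(\cI)$. The same holds with discrete priors on the left and $\cJ$ in place of $\cI$.

(b) The error distribution $Q$ of every equivariant kernel belongs to $\cC(\cI)$. If $f$ and $\cI$ are independent under $P$, then $Q=\nu*P^f$ for some distribution $\nu$.

(c) Suppose that $\Theta$ is $\sigma$-compact or that $E$ is dominated. Then every member of $\cC(\cI)$ is the error distribution of an equivariant kernel. If $f$ and $\cI$ are not independent, then there is an equivariant estimator $f+w1_B$, with $w\in W$ and $B\in\cB(V)$, whose error distribution is not of the form $\nu*P^f$.
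\end{thm}

\begin{rem}
Assume the hypothesis of (c) and $0\in\Theta$. By Lemma \ref{lift} below and Fubini's theorem, $\cI$ then consists, up to $P$-null sets, of the Borel sets $B$ with
\begin{equation}\label{inv}
P\bigl(B\,\triangle\,(B-\vt)\bigr)=0\quad\text{for all }\vt\in\Theta.
\end{equation}
Hence \emph{the convolution theorem holds for the identity, or equivalently for all $f$, if and only if (\ref{inv}) implies $P(B)\in\{0,1\}$.} This zero-one law follows at once from bounded completeness. It is strictly weaker, as the uniform distribution on $[0,1]$ with $\Theta=\R$ already shows.
\end{rem}

The proof rests on three lemmas. The first one says that a suitable random walk hides all of the noise except its recoverable part. Let $\Pi$ be the class of all priors and $\cF=\cI$, or let $\Pi$ be the class of discrete priors and $\cF=\cJ$.

\begin{lem}\label{hide}
There is a prior $\pi\in\Pi$ with the following properties. Let $X\sim P$ and $\eta_1,\eta_2,\ldots\sim\pi$ be independent, and put $S_n=\eta_1+\dots+\eta_n$ and $Y_n=X+S_n$.

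(a) If $\varphi$ is bounded and measurable with $\E_P(\varphi|\cF)=0$, then $\E(\varphi(X)|Y_n)\to0$ in $L_2$.

(b) Let $(Z_n)$ be a tight sequence of $W$-valued random variables such that $Z_n$ and $X$ are conditionally independent given $Y_n$. Then a subsequence of $\cL(f(X)+Z_n)$ converges weakly to a member of $\cC(\cF)$.
\end{lem}

\begin{proof}
The spaces $L_2(V,\cI_\pi,P)$, $\pi\in\Pi$, are closed in the separable space $L_2(P)$. By the Lindel\"of property their intersection is already the intersection of countably many of them. Thus $\cF=\bigcap_k\cI_{\pi_k}$ for suitable $\pi_k\in\Pi$. Put $\pi=\sum_{k\ge1}2^{-k}\pi_k$. Since $\pi_k\ll\pi$, we have $\cI_\pi\subset\cI_{\pi_k}$ for all $k$, and so $\cI_\pi=\cF$.

(a) The $\sigma$-fields $\mathcal G_n=\sigma(Y_n,\eta_{n+1},\eta_{n+2},\ldots)$ decrease. As $(\eta_k)_{k>n}$ is independent of $(X,Y_n)$, there are Borel functions $u_n$ with $|u_n|\le\sup|\varphi|$ and
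\[
\E(\varphi(X)|\mathcal G_n)=\E(\varphi(X)|Y_n)=u_n(Y_n).
\]
This reverse martingale converges almost surely and in $L_2$ to
\[
M=\limsup_n u_n(X+S_n)=\E\Bigl(\varphi(X)\Bigm|\bigcap_n\mathcal G_n\Bigr).
\]
For fixed $x$ the variable $\limsup_n u_n(x+S_n)$ is invariant under finite permutations of the $\eta_k$. By the Hewitt--Savage law it is almost surely equal to its expectation $m(x)$. Fubini's theorem shows that $m$ is measurable and $M=m(X)$ a.s. Since $M$ is $\mathcal G_1$-measurable,
\[
m(X)=\E(m(X)|\mathcal G_1)=\E(m(X)|Y_1)\quad\text{a.s.}
\]
Hence the sets $\{m>c\}$ are recoverable under $\pi$, that is, $m$ is $\cF$-measurable. Therefore $\E M^2=\E(\varphi(X)M)=\int\varphi m\,dP=0$.

(b) For this step we give $V$ a Polish topology which has the same Borel sets and makes $f$ continuous, see Kechris (1995), Sect.~13. Along a subsequence $\cL(X,Z_n)$ converges weakly to a distribution $\mu$ with first marginal $P$. For bounded continuous $\varphi$ and $\psi$ we have
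\[
\E\bigl(\varphi(X)\psi(Z_n)\bigr)\to\int\varphi(x)\psi(z)\,d\mu .
\]
Because the first marginal is fixed, approximation in $L_1(P)$ extends this to bounded measurable $\varphi$. By conditional independence the left side is at most $\sup|\psi|\cdot\E|\E(\varphi(X)|Y_n)|$ in absolute value. So the limit vanishes if $\E_P(\varphi|\cF)=0$.

Let $N$ be a regular conditional distribution under $\mu$ of the second coordinate, given the $\sigma$-field $\cF$ in the first coordinate. Write $N\psi(x)=\int\psi(z)N(x,dz)$. For every bounded measurable $\varphi$ we obtain
\[
\int\varphi(x)\psi(z)\,d\mu=\int\E_P(\varphi|\cF)(x)\,\psi(z)\,d\mu=\int\E_P(\varphi|\cF)\,N\psi\,dP=\int\varphi\,N\psi\,dP .
\]
Thus $\mu(dx,dz)=P(dx)N(x,dz)$. The continuous map $(x,z)\mapsto f(x)+z$ carries $\mu$ to the distribution (\ref{cc}).
\end{proof}

\begin{lem}\label{lift}
(a) Suppose that $\Theta$ is $\sigma$-compact and $A\in\cI$, or that $E$ is dominated and $A\in\cJ$. Then there is a Borel set $B$ with
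\begin{equation}\label{unif}
1_B(x+\vt)=1_A(x)\quad P\text{-a.e., for every }\vt\in\Theta .
\end{equation}
In particular $\cI=\cJ$ if $E$ is dominated.

(b) For every prior $\pi$ and every $\cI_\pi$-measurable kernel $N$ there is a kernel $N'$ from $V$ to $W$ such that
\begin{equation}\label{Nprime}
N'(x+\vt,\cdot)=N(x,\cdot)\quad P\text{-a.e.}
\end{equation}
for $\pi$-almost all $\vt$. If $N$ is $\cI$-measurable, and $\Theta$ is $\sigma$-compact or $E$ is dominated, then one kernel $N'$ satisfies (\ref{Nprime}) for all $\vt\in\Theta$.
\end{lem}

\begin{proof}
(a) In the first case we use a minimax argument of the kind known from testing theory, compare Kraft (1955). Let $C_k\uparrow\Theta$ be compact sets. For continuous $u:V\to[0,1]$ the function
\[
r(u,\vt)=\int|u(x+\vt)-1_A(x)|\,P(dx)
\]
is affine in $u$ and continuous in $\vt$. The priors on $C_k$ form a weakly compact convex set. The minimax theorem of Fan (1953) therefore gives
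\[
\inf_u\max_{\vt\in C_k}r(u,\vt)=\max_{\pi(C_k)=1}\inf_u\int r(u,\vt)\,\pi(d\vt).
\]
The right side is zero, since the function $1_B$ of (\ref{rec}) can be approximated in $L_1(P*\pi)$ by such functions $u$. Choose $u_k$ with $r(u_k,\cdot)\le2^{-k}$ on $C_k$. For every $\vt\in\Theta$ we then have $u_k(x+\vt)\to1_A(x)$ $P$-a.e. Hence $B=\{\limsup_k u_k>1/2\}$ satisfies (\ref{unif}).

In the dominated case the Halmos--Savage lemma gives a discrete prior $\pi_0$ with $P_\vt\ll P*\pi_0$ for all $\vt$. Let $B$ satisfy (\ref{rec}) for $\pi_0$. Given $\vt$, let $B'$ satisfy (\ref{rec}) for $(\pi_0+\ve_\vt)/2$. Then $B\triangle B'$ is null for $P*\pi_0$, hence for $P_\vt$, and (\ref{unif}) follows. By Fubini's theorem (\ref{unif}) implies $A\in\cI$.

(b) The distributions on $W$ form a standard Borel space, which we identify with a Borel subset of $\{0,1\}^\N$. Then $N=(1_{A_j})_{j\in\N}$. Choose $B_j$ for $A_j$ according to (\ref{rec}) or (\ref{unif}), respectively. Put $N'=(1_{B_j})_{j\in\N}$ where this sequence represents a distribution, and $N'=\ve_0$ elsewhere.
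\end{proof}

\begin{lem}\label{indep}
(a) If $f$ is independent of $\cF$ under $P$, then every member of $\cC(\cF)$ has the form $\nu*P^f$.

(b) Let $A\in\cB(V)$. If $\cL(f+w1_A|P)$ has the convolution factor $P^f$ for every $w\in W$, then $f$ and $A$ are independent under $P$.
\end{lem}

\begin{proof}
(a) In (\ref{cc}) the variables $N$ and $f$ are independent, so $R=(NP)*P^f$.

(b) Let $\ell\ne0$ be a continuous linear functional on $W$ and choose $w$ with $\ell(w)=1$. Let $\alpha$ and $\beta$ be the images of $1_AP$ and $1_{A^c}P$ under $\ell\circ f$, and put $\gamma=\alpha+\beta$. The assumption for $nw$ yields distributions $\nu_n$ on $\R$ with
\[
\alpha*\ve_n+\beta=\nu_n*\gamma,\qquad n\in\N .
\]
Along a subsequence, $\nu_n$ and $\nu_n*\ve_{-n}$ converge vaguely to subprobability measures $\nu'$ and $\nu''$. Convolution with $\gamma$ preserves the continuous functions vanishing at infinity, and hence it preserves this convergence. It follows that $\beta=\nu'*\gamma$ and $\alpha=\nu''*\gamma$, so that $\gamma=(\nu'+\nu'')*\gamma$. The Fourier transform of $\nu'+\nu''$ is therefore equal to one near the origin, which forces $\nu'+\nu''=\ve_0$. Thus $\nu''$ is a multiple of $\ve_0$ and $\alpha=P(A)\gamma$. Since $\ell$ was arbitrary, the image of $1_AP$ under $f$ has the same characteristic functional as $P(A)P^f$. The two measures are therefore equal.
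\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(a) We treat both choices of $(\Pi,\cF)$ together. Put $d=\sup_{\pi\in\Pi}\delta_\pi(Q)$.

Step 1. Let $R\in\cC(\cF)$ be given by $N$, and let $\pi\in\Pi$. With $N'$ from Lemma \ref{lift} define
\begin{equation}\label{K}
K(y,\cdot)=N'(y,\cdot)*\ve_{f(y)} .
\end{equation}
Whenever (\ref{Nprime}) holds we have $KP_\vt=R*\ve_{f(\vt)}$. Hence $\delta_\pi(Q)\le\|Q-R\|$, and $d$ is at most the infimum over $\cC(\cF)$.

Step 2. Take $\pi$, $X$, $S_n$ and $Y_n$ from Lemma \ref{hide}. By (\ref{semi}) the law $\pi^{*n}$ of $S_n$ belongs to $\Pi$. Choose kernels $K_n$ with
\[
\int\|K_nP_\vt-Q_\vt\|\,\pi^{*n}(d\vt)\le d+1/n .
\]
Let $T_n$ have the conditional distribution $K_n(Y_n,\cdot)$ given $(X,S_n)$, and put $Z_n=T_n-f(Y_n)$. Then $Z_n$ and $X$ are conditionally independent given $Y_n$. The variable $f(X)+Z_n=T_n-f(S_n)$ has the law $\int(K_nP_\vt)*\ve_{-f(\vt)}\,\pi^{*n}(d\vt)$. Therefore
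\begin{equation}\label{close}
\|\cL(f(X)+Z_n)-Q\|\le d+1/n .
\end{equation}
If $d=0$, then $(f(X)+Z_n)$ is tight, and so is $(Z_n)$. In this case Lemma \ref{hide}(b) and (\ref{close}) give $Q\in\cC(\cF)$.

Step 3. For general $d$ let $\epsilon>0$. Choose a compact set $C\subset W$ which has measure at least $1-\epsilon$ under both $Q$ and $P^f$. Put $Z_n'=Z_n$ if $Z_n\in C-C$ and $Z_n'=0$ otherwise. By Lemma \ref{hide}(b), $\cL(f(X)+Z_n')$ converges along a subsequence to some $R\in\cC(\cF)$. For closed $D\subset W$ the portmanteau theorem and (\ref{close}) give, along this subsequence,
\begin{align*}
R(D)&\ge\limsup_n\Pr\bigl(f(X)+Z_n\in D\cap C,\ f(X)\in C\bigr)\\
&\ge Q(D\cap C)-d-\epsilon\ \ge\ Q(D)-d-2\epsilon .
\end{align*}
By inner regularity the inequality $R(D)\ge Q(D)-d-2\epsilon$ holds for all Borel sets. Thus $\|Q-R\|\le d+2\epsilon$, and (a) is proved.

(b) If $Q$ is an error distribution, then $\delta_\pi(Q)=0$ for all $\pi$. Apply (a) and Lemma \ref{indep}(a).

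(c) By Lemma \ref{lift}(b) the kernel (\ref{K}) can now be chosen with $KP_\vt=R*\ve_{f(\vt)}$ for all $\vt\in\Theta$. Suppose that $A\in\cI$ is not independent of $f$. By Lemma \ref{indep}(b) there is a $w$ such that $\cL(f+w1_A|P)$ does not have the factor $P^f$. With $B$ from (\ref{unif}), this is the error distribution of $f+w1_B$.
\end{proof}

We turn to applications. The following criterion involves neither densities nor Fourier transforms.

\begin{cor}\label{series}
Suppose that $P$ is the law of a finite sum or an almost surely convergent series $\sum_k\xi_k$ of independent random vectors whose laws are priors. Then $\cI$ is $P$-trivial, and for every $f$ each error distribution has the form $\nu*P^f$. In particular this is true for every distribution $P$ if $\Theta=V$.
\end{cor}

\begin{proof}
Write $X=\sum_k\xi_k=U_n+R_n$ with $U_n=\xi_1+\dots+\xi_n$. Let $U_n'$ be a copy of $U_n$ which is independent of all $\xi_k$. For $A\in\cI$ choose $B$ as in (\ref{rec}) for the prior $\cL(U_n)$. Interchanging $U_n$ and $U_n'$ does not change the law of $(U_n,U_n',R_n)$. Hence
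\[
1_A(U_n+R_n)=1_B(U_n+R_n+U_n')=1_A(U_n'+R_n)\quad\text{a.s.}
\]
So $\{X\in A\}$ is independent of $(\xi_1,\dots,\xi_n)$ for each $n$, and therefore of itself. If $\Theta=V$, then $P$ is itself a prior.
\end{proof}

Thus Boll's theorem, formulated with Borel kernels, holds for every full shift experiment on a separable Fr\'echet space.

\begin{example}\label{details}
(a) In Example \ref{levy} take $V=W=L_2[0,1]$. The piecewise linear functions form a linear space $\Theta$. It is $\sigma$-compact, since the functions with at most $k$ pieces and coefficients bounded by $k$ form a compact set. By the L\'evy--It\^o decomposition, see Sato (1999), Theorem 19.2, $(L_t)$ is the independent sum of a multiple of Brownian motion and a uniformly convergent series of independent compound Poisson processes with linear drift. Brownian motion is a uniformly convergent series of Schauder functions with independent normal coefficients. All these summands have paths in $\Theta$, so Corollary \ref{series} applies. The signals $1_{[t,1]}$, $0<t<1$, give mutually singular distributions, so $E$ is not dominated.

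(b) In Example \ref{holder} take $V=W=C[0,1]$. The H\"older space $\Theta$ is $\sigma$-compact by the Arzel\`a--Ascoli theorem. For $\alpha<1/2$ we have $P(\Theta)=1$, and Corollary \ref{series} applies. For $\alpha\ge1/2$ the statistic
\[
y\mapsto\limsup_{t\downarrow0}\frac{y(t)-y(0)}{\sqrt{2t\log\log(1/t)}}
\]
is invariant under $\Theta$. It equals $\sigma$ almost surely by the law of the iterated logarithm. Hence $\cI$ is not trivial, and Theorem \ref{main}(c) provides a counterexample.
\end{example}

For sequence models the criterion is Kolmogorov's zero-one law. Let $\R^{(\N)}$ and $\mathbb Q^{(\N)}$ denote the real and the rational sequences with finitely many non-zero terms.

\begin{cor}\label{tail}
Let $P$ be a distribution on $V=\R^\N$ and let $\mathcal T$ be the tail $\sigma$-field.

(a) If $\Theta=\R^{(\N)}$, then $\cI=\mathcal T$ up to $P$-null sets.

(b) Suppose that for each $n$ the conditional distribution of $(x_1,\dots,x_n)$ given $(x_k)_{k>n}$ is almost surely absolutely continuous. If $\Theta=\mathbb Q^{(\N)}$ or $\Theta=\R^{(\N)}$, then $\cI=\cJ=\mathcal T$ up to $P$-null sets.

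In both cases, all error distributions have the form $\nu*P^f$ if and only if $f$ is independent of $\mathcal T$.
\end{cor}

\begin{proof}
Tail events are invariant under $\Theta$, so $\mathcal T\subset\cI\subset\cJ$.

(a) Let $A\in\cI$ and use (\ref{rec}) for the standard normal prior on $\R^n\times\{0\}$. For $P$-almost all $x$ we get $1_A(x)=1_B(z,x_{n+1},x_{n+2},\ldots)$ for Lebesgue almost all $z\in\R^n$. Integration over $z$ against a probability density shows that $1_A$ agrees a.e.\ with a function $g_n$ of $(x_k)_{k>n}$. Then $1_A=\limsup_n g_n$ a.e., and this function is $\mathcal T$-measurable.

(b) Let $A\in\cJ$ and choose $B$ for a discrete prior which charges every point of $\mathbb Q^{(\N)}$. The function
\[
\vt\mapsto\bigl((1_AP)*\ve_\vt\bigr)(B^c)+\bigl((1_{A^c}P)*\ve_\vt\bigr)(B)
\]
vanishes on $\mathbb Q^{(\N)}$. The measures $1_AP$ and $1_{A^c}P$ have densities with respect to the product of Lebesgue measure on $\R^n$ and the law of $(x_k)_{k>n}$. By the $L_1$-continuity of translations the function is continuous on $\R^n\times\{0\}$ for each $n$. So it vanishes on $\R^{(\N)}$, and (a) applies to $A$.

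The last assertion follows from Theorem \ref{main}, since $\Theta$ is $\sigma$-compact.
\end{proof}

\begin{example}
Part (a) gives the convolution theorem for every product measure on $\R^\N$. Part (b) covers $P=\cL((L_{t_i})_{i\in\N})$, where $0<t_1<t_2<\cdots$ and $(L_t)$ is a L\'evy process with absolutely continuous marginals. If $t_i\to\infty$, then $\mathcal T$ is trivial by the Hewitt--Savage law for the increment processes over unit intervals. If the $t_i$ are bounded, then $\lim_i L_{t_i}$ is a non-degenerate tail variable. For $\Theta=\mathbb Q^{(\N)}$ the convolution theorem for the identity therefore holds if and only if $t_i\to\infty$. This condition has to be added in Examples 5 and 18 of Janssen and Ostrovski (2013).
\end{example}

\section{Limit distributions of regular estimators}\label{s4}

Consider experiments $E_n=(\Omega_n,\mathcal A_n,\{P_{n,\vt}:\vt\in\Theta_n\})$ with $\Theta_n\uparrow\Theta$ which converge weakly to $E$. This means that the finite dimensional distributions of the likelihood ratio processes converge. Statistics $T_n:\Omega_n\to W$ are \emph{regular with limit $Q$} if
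\[
\cL(T_n|P_{n,\vt})\to Q_\vt\quad\text{weakly for all }\vt\in\Theta .
\]
Randomized estimators are included, because an independent uniform variable can be adjoined without changing the likelihood ratios. Let $\mathcal R$ be the set of all limits $Q$ which arise from some such sequences $E_n$ and $T_n$.

We need the asymptotic representation theorem of Le Cam (1972) and van der Vaart (1991) only for finite parameter sets, where it yields the following statement.
\begin{itemize}
\item[(R)] If $Q\in\mathcal R$ and $\Theta_0\subset\Theta$ is finite, then there is a kernel $K$ with $KP_\vt=Q_\vt$ for all $\vt\in\Theta_0$.
\end{itemize}
Le Cam's deficiency of $E$ with respect to $F=\{Q_\vt:\vt\in\Theta\}$ is, with our normalization of the norm,
\[
\delta(E,F)=\sup_{\Theta_0\subset\Theta\text{ finite}}\ \inf_K\ \max_{\vt\in\Theta_0}\|KP_\vt-Q_\vt\| ,
\]
see Torgersen (1991), Chap.~6.

\begin{thm}\label{asym}
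Let $P$ be any distribution on $V$ and let $\Theta+\Theta\subset\Theta$.

(a) $\mathcal R=\cC(\cJ)$.

(b) Every $Q\in\mathcal R$ has the form $\nu*P^f$ if and only if $f$ and $\cJ$ are independent under $P$.

(c) For every distribution $Q$ on $W$ we have $\delta(E,F)=\inf_{R\in\cC(\cJ)}\|Q-R\|$. In particular, Torgersen's formula
\[
\delta(E,F)=\inf_\nu\|Q-\nu*P^f\|
\]
holds if $f$ and $\cJ$ are independent.
\end{thm}

\begin{proof}
(a) Let $Q\in\mathcal R$ and let $\pi$ be a discrete prior. By (R) we have $\delta_\pi(Q)\le1-\pi(\Theta_0)$ for every finite $\Theta_0$. Hence $\delta_\pi(Q)=0$, and $Q\in\cC(\cJ)$ by Theorem \ref{main}(a).

Conversely let $Q\in\cC(\cJ)$ be given by $N$, and let $(X,Z)$ have the law $P(dx)N(x,dz)$. Consider the experiment $E'=\{\cL(X+\vt,Z):\vt\in\Theta\}$ on $V\times W$. Apply Lemma \ref{lift}(b) to the uniform prior on a finite set $\Theta_0$. It shows that $(X+\vt,Z)$ has the law $P_\vt(dy)N'(y,dz)$ for all $\vt\in\Theta_0$, with one kernel $N'$. So the likelihood ratio processes of $E'$ and $E$ have the same finite dimensional distributions, and the constant sequence $E_n=E'$ converges weakly to $E$. The statistics $T_n(y,z)=f(y)+z$ are regular with limit $Q$.

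(b) This follows from (a) and Lemma \ref{indep}, since $\cL(f+w1_A|P)\in\cC(\cJ)$ for all $A\in\cJ$ and $w\in W$.

(c) The kernel (\ref{K}) for the uniform prior on $\Theta_0$ shows that $\delta(E,F)\le\|Q-R\|$ for every $R\in\cC(\cJ)$. On the other hand $\delta_\pi(Q)\le\delta(E,F)+1-\pi(\Theta_0)$ for all finite $\Theta_0$. Hence $\delta_\pi(Q)\le\delta(E,F)$ for discrete $\pi$, and Theorem \ref{main}(a) gives the equality. If $f$ and $\cJ$ are independent, then $\cC(\cJ)$ is the set of all $\nu*P^f$ by Lemma \ref{indep}(a).
\end{proof}

\begin{rem}
If $E$ is dominated or $\Theta$ is countable, then $\cI=\cJ$, and Theorems \ref{main} and \ref{asym} describe the same distributions. In general they do not. Let $V=W=\Theta=\R$, let $f$ be the identity and let $P=\frac12\ve_0+\frac12N(0,1)$. Then $\cI$ is trivial by Corollary \ref{series}. However $\{0\}\in\cJ$, as one sees by taking for $B$ the set of atoms of the prior. Hence some $Q\in\mathcal R$ is not the error distribution of any kernel. The kernel representation in Section 4 of Janssen and Ostrovski (2013) thus needs an additional hypothesis such as domination. This is why we use it only in the form (R).
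\end{rem}

\section{Sparse parameter sets on the real line}\label{s5}

Let $V=W=\R$, let $f$ be the identity, and let $\Theta$ be any non-empty subset of $\R$. Write $\widehat P(t)=\int e^{itx}P(dx)$. We assume:
\begin{itemize}
\item[(A)] $\widehat P$ has no zeros, and $P$ has a density $p$ which extends holomorphically to a strip $|\operatorname{Im}z|<a$ with $\sup_{|b|<a}\int|p(x+ib)|\,dx<\infty$.
\end{itemize}
The normal, Cauchy and logistic distributions satisfy (A). By the mean value property, $p$ is bounded on every narrower strip, and $x\mapsto\sup_{z\in D}|p(x-z)|$ is integrable for every compact subset $D$ of the strip.

\begin{thm}\label{line}
Under (A) the following assertions are equivalent.

(a) $\Theta$ satisfies (\ref{dens}).

(b) Every $Q\in\mathcal R$ has the form $\nu*P$.

(c) The error distribution of every equivariant kernel has the form $\nu*P$.
\end{thm}

The necessity of (\ref{dens}) is based on an interpolation lemma.

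\begin{lem}\label{interp}
Suppose that (\ref{dens}) fails. Let $r$ be a real $C^\infty$ function with support in $[-1,1]$ and integral zero. Then there are constants $c,\tau>0$ and a measurable function $H:\R^2\to\R$ such that
\begin{itemize}
\item[(i)] $H(\vt,y)=r(y-\vt)$ for all $\vt\in\Theta$ and $y\in\R$;
\item[(ii)] $H(\cdot,y)$ is a Schwartz function whose Fourier transform vanishes outside $[-\tau,\tau]$;
\item[(iii)] $|H(x,y)|\le c(1+|x-y|)^{-2}$, and $\int H(x,y)\,dy=0$ for all $x$.
\end{itemize}
\end{lem}

\begin{proof}
Call a set separated if its points have mutual distances at least one. Let $m$ be the supremum in (\ref{dens}). By taking every $m$-th point we split $\Theta$ into $m$ separated sets.

Choose a real Schwartz function $s$ with $s(0)=1$ and compactly supported Fourier transform. After a dilation we have $\sum_{k\ge1}\sup_{|x|\ge k}|s(x)|\le1/4$. For a separated set $\Lambda$ containing $0$, the matrix $(s(\lambda-\lambda'))_{\lambda,\lambda'\in\Lambda}$ then differs from the identity by at most $1/2$ in the operator norm of $\ell_1(\Lambda)$. Hence there are real coefficients with $\sum_\lambda|c_\lambda|\le2$ such that $g_\Lambda=\sum_\lambda c_\lambda s(\cdot-\lambda)$ equals one at $0$ and vanishes on $\Lambda\setminus\{0\}$.

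For $b\in\R$ split $\{\vt-b:\vt\in\Theta,\ |\vt-b|>1\}$ into $m$ separated sets and adjoin $0$ to each of them. With the resulting separated sets $\Lambda_1,\dots,\Lambda_m$ put
\[
G_b(x)=s(x-b)\prod_{j=1}^m g_{\Lambda_j}(x-b).
\]
Then $G_b(b)=1$, and $G_b$ vanishes on $\Theta\setminus[b-1,b+1]$. The functions $G_b(b+\cdot)$ form a bounded subset of the Schwartz space, and their Fourier transforms vanish outside a common interval $[-\tau,\tau]$. In particular there is a $\rho\in(0,1)$ such that $G_b\ge1/2$ on $[b-\rho,b+\rho]$ for all $b$.

Let $\psi$ be smooth with compact support in $(-\rho,\rho)$ and $\sum_{b\in\rho\mathbb Z}\psi(x-b)=1$. For $b\in\rho\mathbb Z$ and $y\in\R$ consider
\[
h_{b,y}(x)=\psi(x-b)\,r(y-x)/G_b(x),
\]
which is defined as zero for $|x-b|\ge\rho$. Each derivative of this smooth function is bounded uniformly in $b$ and $y$. Let $\ell_{b,y}$ be its Lagrange interpolation polynomial at the points of $\Theta\cap[b-1,b+1]$, with $\ell_{b,y}=0$ if there are none. There are at most $2m$ such points. A divided difference of order $k$ is bounded by $\sup|h_{b,y}^{(k)}|/k!$, however close the nodes are. Newton's formula therefore gives
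\[
|\ell_{b,y}(x)|\le c'(1+|x-b|)^{2m}
\]
with $c'$ independent of $b$ and $y$. Moreover $\ell_{b,y}=0$ for $|y-b|>2$. Define
\[
H(x,y)=\sum_{b\in\rho\mathbb Z}G_b(x)\,\ell_{b,y}(x).
\]
For $\vt\in\Theta$ we have $G_b(\vt)\ell_{b,y}(\vt)=\psi(\vt-b)r(y-\vt)$. This holds by interpolation if $|\vt-b|\le1$, and both sides vanish otherwise. Summation gives (i). For fixed $y$ only the at most $4/\rho+1$ terms with $|y-b|\le2$ contribute. This proves (ii) and the bound in (iii). For fixed $b$ and $x$ the function $y\mapsto\ell_{b,y}(x)$ is a finite linear combination of translates of $r$, so its integral is zero. Termwise integration is allowed because $\sum_b|G_b(x)|(1+|x-b|)^{2m}<\infty$. This completes (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{line}]
(a)$\Rightarrow$(b). Let $Q\in\mathcal R$. For each $n$ there is a set $\Lambda_n\subset[0,1]$ with $n$ points such that $\Theta$ contains a translate of $\Lambda_n$. Apply (R) to this translate and shift the argument and the value of the kernel back. This gives a kernel $K_n$ with $K_nP_\vt=Q_\vt$ for $\vt\in\Lambda_n$. Fix $t\in\R$ and put
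\[
\Phi_n(z)=\iint e^{ity}K_n(x,dy)\,p(x-z)\,dx-\widehat Q(t)e^{itz}.
\]
By (A) these functions are holomorphic and uniformly bounded in the strip, and $\Phi_n$ has at least $n$ zeros in $[0,1]$. By Hurwitz's theorem every locally uniform limit of a subsequence vanishes identically. Montel's theorem then gives $\Phi_n\to0$. As $t$ was arbitrary, $K_nP_\vt\to Q_\vt$ weakly for \emph{every} real $\vt$.

Thus $Q$ is a regular limit for the full shift experiment $\{P_\vt:\vt\in\R\}$. For that experiment $\cJ=\cI$ is trivial by Lemma \ref{lift}(a) and Corollary \ref{series}. Theorem \ref{asym}(b) yields $Q=\nu*P$.

(b)$\Rightarrow$(c). Every error distribution belongs to $\mathcal R$, as a constant sequence shows.

(c)$\Rightarrow$(a). Suppose that (\ref{dens}) fails, and apply Lemma \ref{interp} with some $r\ne0$. Since $\widehat P$ has no zeros on $[-\tau,\tau]$, Wiener's lemma provides $\kappa\in L_1(\R)$ with $\widehat\kappa\widehat P=1$ on this interval. The real part of $\kappa$ has the same property, so we may take $\kappa$ real. Put
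\[
u(x,y)=\int H(x+z,y)\,\kappa(z)\,dz .
\]
By (ii) and Fourier inversion we have $\int u(x,y)\,P_\vt(dx)=H(\vt,y)$. By (iii) we have $\int u(x,y)\,dy=0$ and $|u(x,y)|\le c_0v(y-x)$ with a constant $c_0>0$, where $v$ is the probability density proportional to $|\kappa|*(1+|\cdot|)^{-2}$. Therefore
\begin{equation}\label{counter}
K(x,dy)=\bigl(v(y-x)+u(x,y)/c_0\bigr)\,dy
\end{equation}
is a Markov kernel. By (i) it is equivariant, and its error distribution $Q$ has the continuous density
\[
q=v*p+r/c_0 .
\]
The convolution of $p$ with any distribution is real analytic, because $p$ is bounded and holomorphic on a strip. The function $r$ is not real analytic, and so neither is $q$. Hence $Q$ is not of the form $\nu*P$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lan}]
Under LAN the experiments converge weakly to the shift experiment with $P=N(0,1)$, and $\cL(X_n|P_{n,\vt})\to P_\vt$ by Le Cam's third lemma. Part (a) is therefore contained in Theorem \ref{line}.

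For (b) let $T_n$ have the conditional distribution $K(X_n,\cdot)$ with $K$ from (\ref{counter}). The density in (\ref{counter}) is continuous in $x$. By Scheff\'e's lemma $x\mapsto K(x,\cdot)$ is continuous in total variation. Hence $\cL(T_n|P_{n,\vt})\to KP_\vt=Q_\vt$ for all $\vt\in\Theta$. As $q$ is continuous but not real analytic, $Q$ has no non-degenerate normal factor.
\end{proof}

\begin{example}
The set $\Theta=\{2^k+j/k:k\in\N,\ 0\le j<k\}$ satisfies (\ref{dens}), and $\sum_{\vt\in\Theta}1/\vt<\infty$. By Zalik (1978), Theorem 4, the convergence of this series implies that the corresponding translates of the normal density do not span a dense subspace of $L_1[0,1]$. So $\{N(\vt,1):\vt\in\Theta\}$ has no boundedly complete non-empty subfamily. The convolution theorem holds nevertheless.
\end{example}

\end{document}
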